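# A Sharp Inertia Threshold for Local Stability of Scale-Balanced iPALM in Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-balanced iPALM (S-iPALM) solves column $\ell_{2,0}$-regularized nonnegative matrix factorization by inertial block updates, each followed by an equalization of paired column norms. Its convergence theory, due to He and Gu, requires a small inertial parameter $\beta$. Their implementation uses Nesterov's schedule $\beta_k\to1$, whose convergence they leave open. We study how far the restriction can be relaxed under their step-size rule. For every constant $\beta\le48/49$, the method converges locally and linearly to every nondegenerate minimizer, whatever the data, order and conditioning. This constant is optimal. For every $\beta\in(48/49,1)$, we construct data with arbitrarily small noise whose global minimizer is unique up to permutation, nondegenerate and unstable. The same minimizer attracts the method without balancing. Finally, we construct a noiseless matrix and a structured initial point for which, with small regularization parameters, S-iPALM under Nesterov's schedule generates a bounded sequence that does not converge.

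**Index Terms.** Inertial methods, local stability, nonconvergence, nonnegative matrix factorization, scale balancing.

## I. Introduction

Nonnegative matrix factorization (NMF) approximates $X\in\mathbb R_+^{n\times m}$ by $UV^\top$ with $U\in\mathbb R_+^{n\times r}$ and $V\in\mathbb R_+^{m\times r}$. To select the number of components, He and Gu [1], building on [2], minimize
$$
\begin{aligned}
\Psi_{\lambda,\mu}(U,V)&=F_\mu(U,V)+\lambda(\|U\|_{2,0}+\|V\|_{2,0}),\\
F_\mu(U,V)&=\tfrac12\|X-UV^\top\|_F^2+\tfrac\mu2(\|U\|_F^2+\|V\|_F^2)
\end{aligned}\tag{1}
$$
over nonnegative factors, with $\lambda,\mu>0$. Their S-iPALM method follows each step of inertial proximal alternating linearized minimization (iPALM) by a rescaling that equalizes the norms of paired columns. The rescaling preserves $UV^\top$ and cannot increase (1).

Whole-sequence convergence is stated in [1, Prop. 7] under a bound that forces $\beta_k<\min\{\sqrt5/6,\sqrt{\delta/(6\tau)}\}$. Here $\tau$ bounds the block Lipschitz constants and $\delta$ is the step-size margin, which equals $10^{-6}$ in the experiments. Those experiments instead use Nesterov's schedule, and the discrepancy is posed as an open problem [1, Sec. VI-A].

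Earlier work gives reason to expect that the restriction is unnecessary. Pock and Sabach [3] observed that iPALM performs well with inertia beyond their theory. For block-convex problems without balancing, convergence results allow inertia arbitrarily close to one when successive Lipschitz constants are close [4]–[6]. The iterates of FISTA converge weakly on convex problems [7]. Cohen and Leplat [8] showed that balancing can speed up regularized low-rank approximation. On the negative side, the heavy-ball method can cycle [9], but that example involves no rescaling and its minimizer is locally attracting. We know of no earlier result in which balancing destroys stability.

The main contributions are the following.

1. **Local stability up to $48/49$.** Every nondegenerate minimizer attracts S-iPALM for every constant $\beta\le48/49$ (Theorem 1).
2. **Sharpness.** For every constant $\beta\in(48/49,1)$, a nondegenerate global minimizer can be unstable (Theorem 2). No sufficient-decrease argument of the kind used in [1] can therefore pass $48/49$.
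3. **Nonconvergence.** For suitable data and initialization, S-iPALM does not converge under Nesterov's schedule (Theorem 3). This settles the open problem negatively for the scale-balanced method.

Section II recalls the algorithm. Sections III–V state the three results, and Section VI concludes. Proofs are in the appendices.

**Notation:** $U_j$ is the $j$th column of $U$, and $\|U\|_{2,0}$ counts nonzero columns. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_r$ for the $r$th singular value. Complex inner products are conjugate-linear in the first argument. A pair is *balanced* if $|U_j|=|V_j|$ for all $j$. Symbols introduced in an appendix are local to it.

## II. Preliminaries

**The algorithm.** Let $\mathcal H_\gamma$ take the entrywise positive part and then set to zero every column of norm at most $\sqrt{2\lambda/\gamma}$. Fix $\delta>0$ and start from $(U^{-1},V^{-1})=(U^0,V^0)\ge0$. One iteration of S-iPALM [1, Alg. 2 and Sec. VI-A] computes
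$$
\begin{aligned}
(\tilde U,\tilde V)&=(U^k,V^k)+\beta_k(U^k-U^{k-1},V^k-V^{k-1}),\\
\hat U&=\mathcal H_{\gamma_1}\big(\tilde U-\gamma_1^{-1}\nabla_UF_\mu(\tilde U,V^k)\big),&\gamma_1&=\|V^k\|_2^2+\mu+\delta,\\
\hat V&=\mathcal H_{\gamma_2}\big(\tilde V-\gamma_2^{-1}\nabla_VF_\mu(\hat U,\tilde V)\big),&\gamma_2&=\|\hat U\|_2^2+\mu+\delta.
\end{aligned}
$$
It then obtains $(U^{k+1},V^{k+1})$ by rescaling both $\hat U_j$ and $\hat V_j$ to the norm $(|\hat U_j||\hat V_j|)^{1/2}$. Omitting this step gives iPALM. Nesterov's schedule is $\beta_k^{\rm N}=(t_{k-1}-1)/t_k$, where $t_{-1}=t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$.

**Nondegenerate minimizers.** Every KKT point of $F_\mu$ is balanced, because $\mu>0$. Discard its zero columns and call its positive entries *free*. The point is a *nondegenerate minimizer* if:

- the gradient of $F_\mu$ is positive at every remaining zero entry;
- the Hessian $H$ of $F_\mu$ in the free entries is positive definite;
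- $\min(\gamma_1,\gamma_2)|U_j|^2>2\lambda$ for every remaining column.

It is *attracting* if the iterates converge to it R-linearly from all nearby initial points. It is *unstable* if the iterates leave a fixed neighborhood from some initial points arbitrarily close to it.

**Local coordinates.** Split a free perturbation of $U$ into $(a,s_1)$. The vector $s_1$ lists the components along the unit vectors $U_j/|U_j|$, and $a$ is the orthogonal remainder. Split a perturbation of $V$ into $(b,s_2)$ likewise. To first order, balancing replaces $s_1$ and $s_2$ by their average.

For positive diagonal $D$ we have $\nabla_UF_0(UD,VD^{-1})=\nabla_UF_0(U,V)D^{-1}$, and similarly for $V$. Differentiate at $D=I$ and use $\nabla F_0=-\mu(U,V)$ on the free entries. This shows that the directions $(0,s;0,-s)$ are eigenvectors of $H$ with eigenvalue $2\mu$. Hence the quadratic form of $H$ is
$$
|J_aa+J_s(s_1+s_2)+J_bb|^2+\mu|s_1-s_2|^2\tag{2}
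$$
for an injective real linear map $J=[J_a,J_s,J_b]$. Since $\gamma_1,\gamma_2$ exceed the block Lipschitz constants, the form
$$
\begin{aligned}
\mathcal N(a,s_1;b,s_2)={}&\gamma_1|a|^2+(\gamma_1-\mu)|s_1|^2-|J_aa+J_ss_1|^2\\
&+\gamma_2|b|^2+(\gamma_2-\mu)|s_2|^2-|J_bb+J_ss_2|^2
\end{aligned}
$$
is positive definite. We describe balanced perturbations by $x=(a,s_1+s_2,b)$, and set
$$
\Gamma=\gamma_1+\gamma_2+\mu,\quad
\theta_1=\frac{\gamma_2+\mu}{\Gamma},\quad
\theta_2=\frac{\gamma_1}{\Gamma},\quad
\kappa=\theta_1-\frac12,\quad
\gamma_s=\frac{\gamma_1\gamma_2}{\Gamma}.
$$

## III. Local Stability of Scale-Balanced iPALM

For constant $\beta$, let $\mathcal T_\beta$ be the linearization of $(x^k,x^{k-1})\mapsto(x^{k+1},x^k)$.

**Proposition 1.** *A number $z\ne0$ is an eigenvalue of $\mathcal T_\beta$ if and only if there are $x\neq0$ and $\phi$ with*
$$
h\gamma_1d_a=J_a^\top e_1,\qquad h\gamma_2d_b=J_b^\top e_2,\tag{3}
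$$
$$
(h\gamma_s-\tfrac12\theta_1\mu\beta)d_s=J_s^\top(\theta_1e_1+\theta_2e_2),\tag{4}
$$
$$
\Gamma\phi+\mu(h-\tfrac\beta2)d_s=J_s^\top(e_1-e_2).\tag{5}
$$
*Here $h=\beta-z$, $d=(d_a,d_s,d_b)=(1-z^{-1})x$, and*
$$
\begin{gathered}
S=J_sd_s,\quad P=J_s\phi,\quad C_1=J_ad_a+\theta_1S,\quad C_2=J_bd_b+\theta_2S,\\
e_1=Jx+\beta C_1-\beta\kappa S,\qquad e_2=Jx+zC_1+\beta C_2-P.
\end{gathered}
$$

**Lemma 1.** *At a nondegenerate minimizer, $\mathcal T_0$ has spectral radius less than one, and $1$ is not an eigenvalue of any $\mathcal T_\beta$. The minimizer is attracting if the spectral radius of $\mathcal T_\beta$ is less than one, and unstable if it exceeds one.*

Both proofs are given in Appendix A.

**Theorem 1 (Local Convergence).** *Every nondegenerate minimizer is attracting for S-iPALM with any constant $\beta\in[0,1)$ satisfying*
$$
\beta\le\max\{48/49,\ 1-\kappa^2\}.
$$

The proof is given in Appendix B. It tests the eigenvalue equations against the eigenvector, in the manner of the Ostrowski–Reich theorem [10].

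**Remark 1.** Without balancing, every nondegenerate minimizer is attracting for every constant $\beta<1$. This follows from the usual energy inequality for convex blocks, as in [4]. For the linearized iteration, let $y$ be the error and $K=\gamma_1|d_U|^2+\gamma_2|d_V|^2$, where $(d_U,d_V)$ is the previous step. Then $\langle y,Hy\rangle+K$ decreases by at least $(1-\beta^2)K$. An eigenvector with $|z|\ge1$ must thus have $K=0$, hence $Hy=0$, which is impossible.

## IV. Sharpness of the Threshold

The map $\mathcal T_\beta$ and Proposition 1 remain meaningful when $\mu=0$ and $J$ has a kernel. A kernel vector is a direction in which the factors move without changing their product. Balancing can make the friction along that direction negative.

**Lemma 2 (Negative Friction).** *Let $\mu=0$ and $\mathcal N\succ0$, and suppose that $\ker J$ is spanned by $d\ne0$. Define $S$ and $C_1$ from $d$ as above, and put*
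$$
K=\gamma_1|d_a|^2+\gamma_s|d_s|^2+\gamma_2|d_b|^2,\qquad R=(I-J_sJ_s^\top/\Gamma)^{-1}.
$$
*Then $\mathcal T_\beta$ has a real eigenvalue greater than one whenever*
$$
\mathfrak f:=(1-\beta)K+\big\langle C_1,R\big((2\beta-1)C_1-\beta\kappa S\big)\big\rangle<0.
$$

We construct factorizations for which $\mathfrak f$, suitably normalized, tends to $144-147\beta$. A perturbation then makes them nondegenerate and globally optimal.

**Theorem 2 (Unstable Global Minimizers).** *Let $\delta>0$ and $48/49<\beta<1$. There exist an integer $r$, a positive matrix $X^*$ with $\operatorname{rank}X^*=\operatorname{rank}_+X^*=r$, and a matrix $N$ with the following property. Let $X=X^*+\eta N$ with $\eta>0$ sufficiently small, let $0<\lambda\le\sigma_r(X^*)^2/32$, and let $\mu>0$ be sufficiently small given $\eta$. Then (1) has a unique global minimizer up to column permutation. It has $r$ active columns, is nondegenerate, and is unstable for S-iPALM with $\beta_k\equiv\beta$.*

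Both proofs are given in Appendix C. The construction uses infinitesimal rigidity, and the passage from local to global uniqueness by adding positive rows. Both ideas are due to Krone and Kubjas [11].

**Remark 2.** Suppose that a potential of the form $\Psi_{\lambda,\mu}(U^k,V^k)+c_1|U^k-U^{k-1}|^2+c_2|V^k-V^{k-1}|^2$, with $c_1,c_2\ge0$, were nonincreasing on this instance. Iterates starting near the isolated global minimizer would then stay near it. Thus the sufficient-decrease property of [1, Prop. 7] cannot be extended to any $\beta\in(48/49,1)$. By Remark 1, the instability is caused by balancing.

## V. Nonconvergence under Nesterov's Schedule

An orbit that leaves one minimizer could still converge to another. The next example traps an orbit near an unstable point.

**Theorem 3 (Nonconvergence).** *For every $\delta>0$ there exist $r$, $\beta_\circ<1$ and $X\ge0$ with $\operatorname{rank}X=\operatorname{rank}_+X=r$ such that the following holds. For all sufficiently small $\mu,\lambda>0$ there is an initial point from which S-iPALM, with any inertial parameters satisfying*
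$$
\min\{\beta_\circ,\beta_k^{\rm N}\}\le\beta_k\le1,
$$
*keeps all $r$ columns active and generates a bounded sequence that does not converge.*

The proof is given in Appendix D. As in the continuous-time analysis of Nesterov's method [12], we compare the iteration with a second-order differential equation. Here that equation is a self-excited Liénard oscillator.

**Remark 3.** Theorem 3 covers Nesterov's schedule and every constant inertia in $[\beta_\circ,1)$. Its initial point is block diagonal with a circulant symmetry, and its constants are not explicit. We make no claim about random initialization.

## VI. Conclusions

Under the step-size rule of [1], $48/49$ is the largest constant inertia for which every nondegenerate minimizer attracts S-iPALM. Under Nesterov's schedule, the iterates need not converge at all. The instability requires a mismatch between the two step sizes, since Theorem 1 allows every $\beta<1$ when $\kappa=0$. Theorem 1 is local. We have not determined the threshold for convergence from arbitrary initial points, nor the behavior of unbalanced iPALM under Nesterov's schedule.

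## Appendix A. Proofs of the Linearization Results

*Proof of Proposition 1.* Let $x=x^k$ and $d=x^k-x^{k-1}$. Denote the gradient steps in $U$ and $V$ by $-(f_a,f_1)$ and $-(f_b,f_2)$. By (2),
$$
\begin{aligned}
\gamma_1f_a&=J_a^\top e_1,&\gamma_1f_1&=J_s^\top e_1+\tfrac12\mu\beta d_s,\\
\gamma_2f_b&=J_b^\top e_2,&\gamma_2f_2&=J_s^\top e_2+\mu f_1,
\end{aligned}
$$
where
$$
e_1=Jx+\beta(J_ad_a+\tfrac12S),\qquad e_2=e_1-J_af_a-J_sf_1+\beta(J_bd_b+\tfrac12S).
$$
The next difference is $\beta d-(f_a,f_1+f_2,f_b)$. It equals $zd$ exactly when $f_a=hd_a$, $f_b=hd_b$, $f_1=h\theta_1d_s+\phi$ and $f_2=h\theta_2d_s-\phi$ for some $\phi$. Substitution gives the stated $e_1,e_2$ and (3). The equations for $f_1,f_2$ are equivalent to their $(\theta_1,\theta_2)$-average and their difference, which are (4) and (5). ∎

*Proof of Lemma 1.* Near the minimizer, the algorithm sets all nonfree entries to zero and performs ordinary gradient steps in the free entries. The step sizes are locally Lipschitz and multiply gradients that vanish at the minimizer. In a chart of the balanced pairs, the iteration is therefore $\mathcal T_\beta$ plus a quadratically bounded remainder. This proves attraction when the spectral radius is less than one.

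Write the linear recursion as $x^{k+1}=T_0x^k+\beta T_1(x^k-x^{k-1})$. For $\beta=0$, the gradient steps strictly decrease (2) at any $x\neq0$, and averaging does not increase it. Thus $T_0$ and $\mathcal T_0$ have spectral radius less than one. An eigenvalue $1$ of $\mathcal T_\beta$ would give a nonzero fixed vector of $T_0$.

Now let $(p,q)$ be a left eigenvector for an eigenvalue $z$ with $|z|>1$. If $q=-p$, the eigenvalue equations give $\beta pT_1=zp$ and $pT_0=p$, which is impossible. Hence some initial state $(x,x)$ has a nonzero component $y_u$ in the expanding subspace. Let $y_s$ be its complementary component. In adapted norms, each cone $|y_s|\le C|y_u|$ is invariant near zero, and $|y_u|$ grows geometrically there. Small multiples of $(x,x)$ therefore leave a fixed neighborhood. ∎

## Appendix B. Proof of Theorem 1

By Lemma 1 and continuity in $\beta$, it suffices to exclude an eigenvalue $z=e^{i\omega}\ne1$. Suppose that one exists, so that $d\ne0$. Put
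$$
\begin{gathered}
\nu=1-\beta\cos\omega,\qquad \sigma=\theta_1^2+\theta_2^2=\tfrac12+2\kappa^2,\\
c_i=\langle S,C_i\rangle,\qquad c_\theta=\operatorname{Re}(\theta_1c_1+\theta_2c_2).
\end{gathered}
$$
Note that $|h|^2=2\nu-(1-\beta^2)<2\nu$. For $w=(d_a,\theta_1d_s;d_b,\theta_2d_s)$,
$$
\mathcal N(w)=\gamma_1|d_a|^2+\gamma_2|d_b|^2+\gamma_s'|d_s|^2-|C_1|^2-|C_2|^2,
$$
where $\gamma_s'=\theta_1^2(\gamma_1-\mu)+\theta_2^2(\gamma_2-\mu)=\gamma_s-\mu(1-3\theta_1\theta_2)$. Apply $\mathcal N\succ0$ to $w$ with $d_s$ replaced by $-d_s$, and then by $0$. This gives
$$
\mathcal N(w)>4\sigma|S|^2-4c_\theta,\qquad
\mathcal N(w)\ge\gamma_s'|d_s|^2+\sigma|S|^2-2c_\theta.\tag{6}
$$

Pair (3)–(4) with $d$ and multiply by $-\bar z$. Add (5) paired with $\phi$, and take real parts. Since $Jd=C_1+C_2$ and $\operatorname{Re}\bar z\langle Jd,Jx\rangle=-\frac12|Jd|^2$, we obtain
$$
\begin{aligned}
0={}&\nu\mathcal N(w)+\tfrac12(|C_1|^2+|C_2|^2)-\beta\kappa\operatorname{Re}\langle S,zC_1-P\rangle\\
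&+\Gamma|\phi|^2-|P|^2-\operatorname{Re}h\langle P,C_1-C_2\rangle\\
&+\mu k_0|d_s|^2+\mu\operatorname{Re}(h-\tfrac\beta2)\langle\phi,d_s\rangle,
\end{aligned}\tag{7}
$$
where $k_0=\nu(1-3\theta_1\theta_2)+\frac12\theta_1(1-\nu)$. We derive a contradiction in two cases.

### A. The case $\nu\ge\kappa^2$

For $\xi=(0,\phi;0,-\phi)$,
$$
\begin{aligned}
\mathcal N(\xi)&=(\Gamma-3\mu)|\phi|^2-2|P|^2,\\
\mathcal N(\xi,w)&=\mu(2-3\theta_1)\langle\phi,d_s\rangle-\langle P,C_1-C_2\rangle.
\end{aligned}
$$
Substitute these into (7), and use $\mathcal N(\xi+hw/2)\ge0$ and $\nu-|h|^2/4>\kappa^2/2$. Then
$$
\begin{aligned}
0>{}&\tfrac{\kappa^2}2\mathcal N(w)+\tfrac12(|C_1|^2+|C_2|^2)+|P|^2-\beta\kappa\operatorname{Re}\langle S,zC_1-P\rangle\\
&+\mu\big(k_0|d_s|^2+3|\phi|^2+\operatorname{Re}k_1\langle\phi,d_s\rangle\big),
\end{aligned}\tag{8}
$$
where $k_1=jh-\beta/2$ and $j=3\theta_1-1$.

We have $|k_1|^2=\nu(2j^2-j)+\frac14-(1-\beta^2)(j-\frac12)^2$, so
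$$
12k_0-|k_1|^2\ge9\nu(1-\theta_1)(1-2\theta_1)+6\theta_1-\tfrac14.
$$
The right side is nonnegative. For $\theta_1\ge1/2$ use $\nu\le2$. For $1/24\le\theta_1\le1/2$ it is immediate. For $\theta_1<1/24$ use $\nu\ge\kappa^2>1/5$. Hence the second line of (8) is nonnegative.

In the first line, use (6) and complete the squares in $C_1,C_2,P$. That line is at least
$$
\kappa^2|S|^2\big[(1-\kappa^2)(1+4\kappa^2)-2\theta_1\kappa(1-\nu)-\tfrac34\big].
$$
If $\kappa\ge0$, then $1-\nu\le1-\kappa^2$ bounds the bracket below by $(\frac12-\kappa)^2+\kappa^3(1-2\kappa)\ge0$. If $\kappa<0$, then $|2\theta_1\kappa|\le1/8$, and the bracket is at least $1-\frac18-\frac34$. Both contradict (8).

### B. The case $\nu<\kappa^2$

Now $\beta>1-\kappa^2$, so the hypothesis gives $\beta\le48/49$. Set
$$
\begin{gathered}
\Delta=\nu-\tfrac1{49}>0,\qquad y=1-\cos\omega,\qquad \chi=1-\bar z,\\
\epsilon=\min(\theta_1,\theta_2),\qquad \ell=\frac{2+24\kappa}{49}=\frac{14\theta_1-10\theta_2}{49}.
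\end{gathered}
$$
Since $\cos\omega>0$, we have $y\le\frac{49}{48}\Delta$, $y\le\nu$ and $|h|^2,|\chi|^2\le2\kappa^2$. Moreover,
$$
|\ell|\le\tfrac27,\quad |\ell\theta_2|\le\tfrac{10}{49},\quad
|\ell|\sqrt{1+\theta_2^2}\le\tfrac{10\sqrt2}{49},\quad
|\kappa-\ell|\le\tfrac{29}{98},\tag{9}
$$
and $\ell(1+\beta)y\le\frac35\Delta$.

Pair (4) with $d_s$, multiply by $\chi$, and take real parts:
$$
\begin{aligned}
0={}&\operatorname{Re}(c_1+c_2)-(1+\beta)y\gamma_s|d_s|^2+\tfrac12\theta_1\mu\beta y|d_s|^2\\
&+\operatorname{Re}\chi\big[(\theta_1\beta+\theta_2z)c_1+\theta_2\beta c_2-\theta_1\beta\kappa|S|^2-\theta_2\langle S,P\rangle\big].
\end{aligned}
$$
Add $\ell$ times this identity to (7). Positivity of $\mathcal N$ gives $\epsilon\Gamma|\phi|^2\ge|P|^2+\mu|\phi|^2$. Combining the inequalities (6) with weights $\frac25$ and $\frac35$ gives
$$
\mathcal N(w)-\tfrac35\gamma_s'|d_s|^2\ge\tfrac{11}5\sigma|S|^2-\tfrac{14}5c_\theta.
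$$
It follows that $0\ge\mu Q_1+Q_2+Q_3+Q_4$, where
$$
\begin{aligned}
Q_1={}&\tfrac12\theta_1(1-\nu+\ell\beta y)|d_s|^2+\epsilon^{-1}|\phi|^2+\operatorname{Re}(h-\tfrac\beta2)\langle\phi,d_s\rangle,\\
Q_2={}&\tfrac1{49}\mathcal N(w)+\tfrac12(|C_1|^2+|C_2|^2)-\tfrac{48}{49}\kappa\operatorname{Re}c_1+\ell\operatorname{Re}(c_1+c_2),\\
Q_3={}&(\epsilon^{-1}-1)|P|^2+\operatorname{Re}\langle P,(\beta\kappa-\ell\theta_2\bar\chi)S-h(C_1-C_2)\rangle,\\
Q_4={}&\Delta\big[\tfrac{11}5\sigma|S|^2-\tfrac{14}5c_\theta+\kappa\operatorname{Re}c_1\big]\\
&+\ell y\big[(\theta_1\beta-\theta_2)\operatorname{Re}c_1+\theta_2\beta\operatorname{Re}c_2-\theta_1\beta\kappa|S|^2\big]\\
&+\sin\omega\big[\big(\beta(\kappa-\ell)-(1-\beta)\ell\theta_2\big)\operatorname{Im}c_1-\ell\theta_2\beta\operatorname{Im}c_2\big].
\end{aligned}
$$

The first coefficient of $Q_1$ exceeds $\theta_1/4$, and $|h-\beta/2|^2=\nu+\beta^2/4\le1/2$. Thus $Q_1\ge0$.

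Write $C_1=\frac47\kappa S+D_1$ and $C_2=-\frac47\kappa S+D_2$, and let $\varpi^2=|D_1|^2+|D_2|^2$. By (6) and the choice of $\ell$,
$$
Q_2>\tfrac12\varpi^2+\tfrac8{49}\theta_1\theta_2|S|^2.
$$

Since $|\beta-\frac87h|=|8z-\beta|/7\le\sqrt{53}/7$, the vector paired with $P$ in $Q_3$ has norm at most $|\kappa|(\frac43|S|+2\varpi)$. Also $1-\epsilon\ge2|\kappa|$. Completing the square yields
$$
Q_3\ge-\theta_1\theta_2\big(\tfrac13|S|+\tfrac12\varpi\big)^2
\ge-\theta_1\theta_2\big(\tfrac8{49}|S|^2+\tfrac45\varpi^2\big).
$$
The last step is Cauchy–Schwarz with $\frac{49}{72}+\frac5{16}<1$. As $\theta_1\theta_2=\frac14-\kappa^2$, we get $Q_2+Q_3>(0.3+0.8\kappa^2)\varpi^2$.

Finally, $Q_4$ is affine in the real and imaginary parts of $\langle S,D_1\rangle$ and $\langle S,D_2\rangle$. Its constant term is $|S|^2$ times
$$
\Delta\big(\tfrac{11}{10}+\tfrac{62}{35}\kappa^2\big)-\ell y\kappa\big(\tfrac37\theta_1\beta+\tfrac47(1+\beta)\theta_2\big)\ge\Delta(0.93+1.77\kappa^2).
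$$
The coefficients of the real parts form the vector
$$
\Delta\big(\kappa-\tfrac{14}5\theta_1,\,-\tfrac{14}5\theta_2\big)+\ell y(\theta_1\beta-\theta_2,\,\theta_2\beta).
$$
The first summand has norm at most $2.85\Delta$, by convexity in $\kappa\in[-\frac12,\frac12]$. The second has norm at most $0.3\Delta$, by (9). By (9) and $\sin^2\omega\le2y$, the coefficients of the imaginary parts have squared norm at most $0.27\Delta$. Therefore
$$
0>(0.3+0.8\kappa^2)\varpi^2-\sqrt{10\Delta^2+0.27\Delta}\,|S|\varpi+\Delta(0.93+1.77\kappa^2)|S|^2.
$$
However, $\Delta<\kappa^2-0.02$ and $\kappa^2\le1/4$ give
$$
(1.2+3.2\kappa^2)(0.93+1.77\kappa^2)-10\Delta-0.27\ge1.046-4.9\kappa^2+5.664\kappa^4\ge0.175.
$$
The quadratic form in $(\varpi,|S|)$ is thus nonnegative, a contradiction. ∎

## Appendix C. Proofs of the Sharpness Results

*Proof of Lemma 2.* Since $\|J_s\|_2^2\le\min(\gamma_1,\gamma_2)$, we have $\|R\|_2\le2$ and $\|R-I\|_2\le\gamma_1/\gamma_2$. Equation (5) determines $\phi$ uniquely and gives $e_1-e_2=R(hC_1-\beta C_2-\beta\kappa S)$. For real $z>1$, equations (3)–(4) become
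$$
\big[J^\top J+(1-z^{-1})M(z)\big]x=0.
$$
Here $M(z)$ is affine in $z$, and for every real vector $d$,
$$
\langle d,M(z)d\rangle=(z-\beta)K+\beta\langle Jd,C_1-\kappa S\rangle-\langle C_2,R(hC_1-\beta C_2-\beta\kappa S)\rangle.
$$
The coefficient of $z$ is $K+\langle C_2,RC_1\rangle$. It is positive for $d\neq0$, because $K>|C_1|^2+|C_2|^2$. Hence the determinant of the system is positive for large $z$.

As $z\downarrow1$, the determinant equals $c(z-1)\langle d,M(1)d\rangle+O((z-1)^2)$, where $c>0$ and $d$ now spans $\ker J$. For this $d$ we have $C_2=-C_1$, so $\langle d,M(1)d\rangle=\mathfrak f<0$. The determinant therefore vanishes at some $z>1$. ∎

*Proof of Theorem 2.* We use the bound $|U|^2+|V|^2\le2\sqrt r\,|UV^\top|$ for balanced nonnegative pairs [1, Thm. 1]. It supplies the compactness needed below.

**Step 1: the main block.** Let $r=2g$ with $g\ge2$, and index columns by $(l,\pm)$, $1\le l\le g$. Choose positive unit vectors $u_\pm\in\mathbb R^2$ with $\langle u_+,u_-\rangle=1/6$. Column $(l,\pm)$ of $U_0$ is $u_\pm$, and that of $V_0$ is the coordinate vector $\mathbf e_l\in\mathbb R^g$. Then
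$$
Y:=U_0V_0^\top=(u_++u_-)\mathbf 1^\top,\quad |Y|^2=\tfrac{7g}3,\quad\|V_0\|_2^2=2,\quad\|U_0\|_2^2=\tfrac{7g}6.
$$
Let $\Sigma$ exchange $(l,+)$ and $(l,-)$, and put $A=7(I+\Sigma)-\mathbf 1\mathbf 1^\top/g$.

The direction $(U_0A,-V_0A)$ preserves the product to first order. Its columns are $6(u_++u_-)$ and $-14\mathbf e_l+\frac2g\mathbf 1$. In each column,
$$
s_1=7,\qquad |a|^2=35,\qquad s_2=-14+\tfrac2g,\qquad |b|^2=\tfrac4g-\tfrac4{g^2}.
$$
Let $d$ be this direction in the coordinates $(a,s_1+s_2,b)$. Take $J$ to be the differential of the product, and take $\mu=\delta=0$. Then $J_ad_a=5Y$ and $S=(-7+2/g)Y$. As $g\to\infty$, we have $\theta_1\to1$, $\|R-I\|_2\to0$, $C_1=(-2+o(1))Y$, and
$$
K/|Y|^2\to\tfrac67\big(70+98+\tfrac{14}3\big)=148.
$$
Consequently
$$
\mathfrak f/|Y|^2\to148(1-\beta)+4(2\beta-1)-7\beta=144-147\beta<0.
$$
Fix $g$ with $\mathfrak f<0$.

**Step 2: removing the other flat directions.** Let $G$ be symmetric with zero diagonal, with entry $(2g-2)/(7g-1)$ at paired indices and $1$ elsewhere. Then $G_j$ belongs to
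$$
L_j=\{v\in\mathbb R^r:v_j=0,\ \langle v,A_j\rangle=0\}.
$$
Let $A_j^\circ$ be $A_j$ with its $j$th entry set to zero. For small $t\ge0$, form a matrix $B_t$ whose rows are, for each $j$, the vectors $G_j\pm tA_j^\circ$ and $G_j\pm v$. Here $v$ ranges over a basis of $L_j$ consisting of sufficiently short vectors. Each such row vanishes at $j$ and is positive elsewhere. These rows span $L_j$ if $t=0$, and span $\{v_j=0\}$ if $t>0$.

For $t'\ge0$, obtain $V_{t'}$ by adding $t'$ to every entry of $V_0$ and normalizing the columns. Define the balanced pair
$$
U=\begin{bmatrix}U_0\\ \epsilon B_t\\ \epsilon(I+t'\mathbf 1\mathbf 1^\top)\end{bmatrix},\qquad
V=\begin{bmatrix}V_{t'}\\ \epsilon B_t\\ \epsilon(I+t'\mathbf 1\mathbf 1^\top)\end{bmatrix}.
$$
Regard all entries other than the zeros of $B_t$ as free, even when $t'=0$. Both factors have full column rank, so every direction preserving the product has the form $(UM,-VM^\top)$.

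At $t=t'=0$, such a direction keeps the zeros fixed exactly when the off-diagonal part of each column and each row of $M$ is proportional to that of $A$. All off-diagonal entries of $A$ are nonzero and $r\ge4$. Hence $M$ is a multiple of $A$ plus a diagonal matrix, and $\ker J$ is one-dimensional.

Choose $\epsilon$ small enough to retain $\mathfrak f<0$. Multiplying both factors by $c$ is equivalent to replacing $\delta$ by $\delta/c^2$. For large $c$, which we absorb into $U$ and $V$, Lemma 2 therefore gives an eigenvalue greater than one with the prescribed $\delta$. The spectral radius remains greater than one under small changes of the factors, the data and $\mu$, with the same free entries.

**Step 3: uniqueness.** Fix a small $t>0$. Let $Z_U,Z_V$ be the indicator matrices of the nonfree entries. Since the rows of $B_t$ come in opposite pairs about $G_j$,
$$
U^\top Z_U=Z_V^\top V=c'G\qquad\text{for some }c'>0.\tag{10}
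$$
Suppose that $(UM,-VM^\top)$ is nonnegative on the nonfree entries. By (10), these entries sum to zero, so they all vanish. The spanning property then forces $M$ to be diagonal. We call this property *rigidity*. It does not depend on $t'$.

We claim that, for small $t'>0$, the positive matrix $X^*=UV^\top$ has no other $r$-column NMF, up to scaling and permutation. Any such NMF is $(UM,VM^{-\top})$. Its last blocks factor a fixed multiple of $(I+t'\mathbf 1\mathbf 1^\top)^2$, which tends to $I$. Square nonnegative factors of $I$ are monomial. Thus, after scaling and permuting, $M$ has unit diagonal and tends to $I$ as $t'\to0$. If $M\ne I$ along a sequence, any limit of $(M-I)/|M-I|$ contradicts rigidity. Fix such a $t'$.

The same limiting argument gives $c''>0$ with
$$
|U'V'^\top-X^*|\ge c''|(U'-U,V'-V)|\tag{11}
$$
for all balanced nonnegative $(U',V')$ near $(U,V)$. Indeed, the only diagonal rescaling tangent to the balanced pairs is zero.

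**Step 4: nondegeneracy and optimality.** Let $U^\dagger,V^\dagger$ denote pseudoinverses, and set
$$
-N=Z_UV^\dagger+(U^\dagger)^\top\big(Z_V^\top-U^\top Z_UV^\dagger\big).
$$
By (10), $NV=-Z_U$ and $N^\top U=-Z_V$. For small $\eta$, the matrix $X=X^*+\eta N$ is positive and $\nabla F_0(U,V)=\eta(Z_U,Z_V)$. For every nonnegative pair,
$$
F_0(U',V')-F_0(U,V)\ge\tfrac12|U'V'^\top-X^*|^2-\eta|N|\,|U'-U|\,|V'-V|.
$$
Any balanced pair that is at least as good as $(U,V)$ has product within $2\eta|N|$ of $X^*$. By Step 3, it is close to $(U,V)$ after permutation. For small $\eta$, (11) then shows that $(U,V)$ is the unique balanced global minimizer of $F_0$, up to permutation. It also shows that the free Hessian is positive definite on balanced directions.

Fix $\eta$ and let $\mu\downarrow0$. Global minimizers of $F_\mu$ are balanced and tend to $(U,V)$, up to permutation. Their gradients are positive on the nonfree entries, so those entries vanish. Local strong convexity in a chart of the balanced pairs gives uniqueness, and (2) gives $H\succ0$.

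A pair with $q<r$ nonzero rank-one terms has objective at least $\frac12(r-q)\sigma_r(X)^2+2\lambda q$. For the stated $\lambda$ and small $\eta,\mu$, this exceeds $\min F_\mu+2\lambda r$. Hence the minimizer of $F_\mu$ is also that of (1). At this point,
$$
\min(\gamma_1,\gamma_2)|U_j|^2>|U_jV_j^\top|^2\ge\sigma_r(UV^\top)^2>2\lambda.
$$
It is therefore nondegenerate. By Step 2 and Lemma 1, it is unstable. ∎

## Appendix D. Proof of Theorem 3

The data matrix has two diagonal blocks. Block-diagonal iterates remain block diagonal, and the blocks interact only through $\gamma_1,\gamma_2$. The first block fixes these step sizes, and the second oscillates.

### A. The stationary block

Let
$$
U_a=c\begin{bmatrix}\mathbf 1^\top\\ I_g\end{bmatrix},\qquad V_a=\sqrt2\,c\,I_g,\qquad X_a=U_aV_a^\top.
$$
Because $X_a$ contains a multiple of $I_g$, this is its only balanced $g$-column NMF, up to permutation. Initialize this block at a global minimizer of its own $F_\mu$. It tends to $(U_a,V_a)$ as $\mu\downarrow0$, and it never moves when $\lambda$ is small.

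We take $c$, and later $g$, large enough that this block determines both spectral norms. Then $\gamma_1,\gamma_2$ are constant along the orbit. As $\mu\downarrow0$, they tend to $2c^2+\delta$ and
$$
\varepsilon^{-1}:=c^2(g+1)+\delta.
$$

### B. The oscillating block

We work with symmetric circulant $4\times4$ matrices. They commute, and we list their eigenvalues in the frequency order $0,1,3,2$. For $t>1$, let $M_t=\operatorname{circ}(1,t/2,0,t/2)$, with eigenvalues $(1+t,1,1,1-t)$. Let $Z=\operatorname{circ}(0,0,1,0)$, and let $X_0$ have eigenvalues $(1,0,0,\sigma)$ with $0<\sigma<1$. For positive weights $w_1,w_2$, put $X_i=\sqrt{w_i}\,ZM_{t_i}^2$.

The second data block and its left factor are
$$
\begin{bmatrix}X_0\\\sqrt\varepsilon X_1\\\sqrt\varepsilon X_2\end{bmatrix},\qquad
\begin{bmatrix}P_0\\\sqrt\varepsilon P_1\\\sqrt\varepsilon P_2\end{bmatrix},
$$
where $P_1,P_2$ have zero diagonal. The right factor is $V=\rho W$, with $W=M_t/|M_t|$. The complete data matrix has $r=g+4$ linearly independent columns, so its rank and nonnegative rank equal $r$.

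The matrix $W$ moves on a unit circle. Parametrize it by an angle $\vartheta$ increasing with $t$, and let primes denote $\vartheta$-derivatives. Define
$$
m=|X_0W^{-1}|,\qquad D=|X_0W^{-1}W'|^2+\frac{m'}{2m}\langle X_0W^{-1}W',X_0\rangle.
$$
With $l_\pm=(t\pm1)^{-1}-t/(2+t^2)$, diagonalization gives
$$
\begin{gathered}
D\Big(\frac{d\vartheta}{dt}\Big)^2=l_+^2+\sigma^2l_-^2+\frac{l_++\sigma^2l_-}2\,\frac{d\log m}{dt},\\
m^2=(4+2t^2)\Big(\frac1{(t+1)^2}+\frac{\sigma^2}{(t-1)^2}\Big).
\end{gathered}
$$
Substitute $\sigma^2=\eta^3$ and $t=1+\eta\tau$. The first right-hand side is rational in $(\eta,\tau)$ and regular at $\eta=0$, where it equals
$$
\frac1{72}-\frac1{3\tau^3}.
$$
For small $\sigma$, the implicit function theorem gives a point $t_*$ with $D=0$ and $D'>0$. At this point $\sigma(t_*+1)<t_*-1$, so $X_0W^{-1}$ is positive. Fix $\sigma$.

For $i=1,2$, the zero-diagonal minimizer of $\frac12|PW-X_i|^2$ is
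$$
Y_i=X_iW^{-1}+\alpha_iW^{-2},\qquad\alpha_i=-\operatorname{tr}(X_iW^{-1})/\operatorname{tr}W^{-2}.
$$
Put $Y_0=X_0W^{-1}$ and $Y=(Y_0,Y_1,Y_2)$. Direct calculation gives
$$
\operatorname{tr}(ZM_{t_i}^2M_t^{-1})=-\frac{2(t-t_i)^2}{t^2-1},\qquad
\operatorname{tr}M_t^{-2}=\frac{2(t^4-t^2+2)}{(t^2-1)^2}.
$$
Hence $\alpha_i>0$ for $t\ne t_i$, and the two minimal losses sum to
$$
E=\frac{w_1(t-t_1)^4+w_2(t-t_2)^4}{t^4-t^2+2}.
$$

Take $t_1=t_*-2\varsigma$, $t_2=t_*+\varsigma$ and $w_1=(2\varsigma)^{-3}$. Choose $w_2=\varsigma^{-3}(1+O(\varsigma))$ so that $E'=0$ at $t_*$. As $\varsigma\downarrow0$, we have $E''>0$ and $E'''/E''\to-\infty$ there. Also $Y_i/|Y_i|\to ZW$ for $i=1,2$.

For small $\varsigma$, the off-diagonal entries of $Y_1,Y_2$ are therefore positive. The left and right gradients of the $i$th loss are $\alpha_iI$ and $\alpha_iW^{-1}Y_i$. They are positive on the prescribed zeros of $P_i$ and $V$, respectively.

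We will compare the iteration with
$$
(m\dot\vartheta)^{\boldsymbol\cdot}+D\dot\vartheta+E'=0.\tag{12}
$$
A positive change of time turns (12) into $\ddot\vartheta+D\dot\vartheta+mE'=0$. We use the first Lyapunov coefficient [13, Sec. 3.4] in the following form: the origin of
$$
\ddot u+(f_1u+f_2u^2+\cdots)\dot u+g_1u+g_2u^2+\cdots=0
$$
is asymptotically stable if $g_1>0$ and $f_2g_1>f_1g_2$. Here $f_1>0$ and $f_2$ are fixed, while $g_2/g_1\to-\infty$. Fix $\varsigma$ small enough that the equilibrium $\vartheta_*$ of (12) is asymptotically stable. We will later increase $w_1$ slightly. All local estimates below are uniform under that change.

### C. Reduction of the iteration

First take $\mu=0$, so that $\gamma_2=1/\varepsilon$. Describe balanced iterates by $\vartheta_k$ and $y_k=\rho_k(P_0,P_1,P_2)$, and put
$$
\omega_k=\frac{\vartheta_k-\vartheta_{k-1}}\varepsilon,\qquad
\zeta_k=\frac{y_k-Y(\vartheta_k)}\varepsilon,\qquad
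\boldsymbol\zeta_k=(\zeta_k,\zeta_{k-1}).
$$
In these coordinates, the $V$-gradient divided by $\varepsilon$ is smooth up to $\varepsilon=0$. The gradient signs found above thus persist in a neighborhood of $(\vartheta_*,0,0)$ that is independent of $\varepsilon$. The algorithm preserves the prescribed zeros there and is smooth. Taylor expansion gives
$$
\begin{aligned}
\omega_{k+1}&=\beta_k\omega_k+\varepsilon\,\Omega(\vartheta_k,\omega_k,\boldsymbol\zeta_k,\beta_k,\varepsilon),\\
\boldsymbol\zeta_{k+1}&=A(\vartheta_k,\beta_k)\boldsymbol\zeta_k+B(\vartheta_k,\beta_k)\omega_k+O(\varepsilon),
\end{aligned}
$$
with smooth coefficients and remainders.

The matrix $A(\vartheta,1)$ has spectral radius less than one. Indeed, at $\varepsilon=0$ only $P_0$ influences the balancing, so $A$ is block triangular. Each diagonal block represents
$$
\zeta_{k+1}=2\zeta_k-\zeta_{k-1}-L\big(\zeta_k+Q(\zeta_k-\zeta_{k-1})\big).
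$$
Here $L$ is multiplication by $V^2/\gamma_1$, compressed to the free entries, so $0\prec L\prec I$. For $P_1,P_2$ we have $Q=I$. For $P_0$, the map $Q$ halves the component along $Y_0$.

Pair an eigenvector equation with $L^{-1}\zeta$. This gives $(z-1)^2+a(z+b(z-1))=0$ with $0<a<1$ and $\frac12\le b\le1$. The polynomial is positive at $z=\pm1$ and has constant term in $(0,1)$. Its roots therefore lie inside the unit circle.

Define
$$
p_k=(\vartheta_k-\vartheta_*,\omega_k),\qquad
q_k=\boldsymbol\zeta_k-(I-A(\vartheta_k,1))^{-1}B(\vartheta_k,1)\omega_k.
$$
We now identify $\Omega$ when $q_k=0$ and $\beta_k=1$. In that case $\zeta_k=\zeta_{k-1}$, $\zeta_{k+1}-\zeta_k=O(\varepsilon)$ and $\omega_{k+1}-\omega_k=O(\varepsilon)$. All second differences of the factors are thus $O(\varepsilon^2)$.

Since $\hat V=\tilde V+O(\varepsilon^2)$, the balancing factor is $1+O(\varepsilon^2)$. The gradient step in $P_0$ is then $O(\varepsilon^2)$ as well, which gives $\hat P_0V^k=X_0+O(\varepsilon^2)$. Consequently, $X_0$ contributes
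$$
P_0^2(V^k-V^{k-1})+O(\varepsilon^2)
$$
to the $V$-gradient. As $\rho^2=m+O(\varepsilon)$, the inner product of this contribution with $\rho W'$ is $\varepsilon D\omega_k+O(\varepsilon^2)$. The other two losses contribute $\varepsilon E'+O(\varepsilon^2)$.

Balancing is radial. Pairing the second difference of $V$ with $\rho_kW'(\vartheta_k)$ therefore yields
$$
\rho_k\rho_{k+1}\sin(\varepsilon\omega_{k+1})-\rho_{k-1}\rho_k\sin(\varepsilon\omega_k)
=-\varepsilon^2(D\omega_k+E')+O(\varepsilon^3).
$$
Thus $m\Omega=-m'\omega^2-D\omega-E'$ at $\varepsilon=0$, which is (12).

Let $f$ be the planar vector field of (12), and let $A_*=A(\vartheta_*,1)$. The origin $(p,q)=0$ is an exact fixed point for all $\varepsilon$ and $\beta_k$. Smoothness now gives
$$
\begin{aligned}
|p_{k+1}-p_k-\varepsilon f(p_k)|&\le C\big[\varepsilon|q_k|+(\varepsilon^2+1-\beta_k)(|p_k|+|q_k|)\big],\\
|q_{k+1}-A_*q_k|&\le C\big[|p_k||q_k|+(\varepsilon+1-\beta_k)(|p_k|+|q_k|)\big].
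\end{aligned}\tag{13}
$$

These bounds extend to small $\mu>0$ for each fixed $\varepsilon$. Since $E''>0$, the fixed point is a nondegenerate critical point of $F_0$ among balanced pairs of the prescribed form. It persists for $F_\mu$, independently of $\beta_k$, and we center $(p,q)$ there. As $\mu\downarrow0$, the iteration maps converge in $C^1$, uniformly in $\beta_k\in[0,1]$. The additional error is therefore at most $\varepsilon^2(|p_k|+|q_k|)$ for small $\mu$.

### D. Trapping and nonconvergence

Choose a norm for $q$ in which $A_*$ is a strict contraction. Choose $r_0$ small enough that $|f(p)|\ge c_0|p|$ on $|p|\le r_0$, and that the term $C|p||q|$ in (13) preserves strict contraction.

Asymptotic stability supplies $r_1<r_0$ and $T>0$ with the following property:

> Every solution of (12) starting in $|p|\le r_1$ stays in $|p|<r_0$ up to time $T$ and ends in $|p|<r_1$.

This property persists when $w_1$ is increased slightly. The minimizer of $E$ then moves toward $t_1$, where $D<0$. Fix this $w_1$ and recenter. The Jacobian of $f$ at zero now has positive trace and determinant, so zero is a source.

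By (13), there is $c_1>0$ such that, for all small $\alpha>0$, the cone $|q|\le\alpha|p|$ is preserved whenever $|p|\le r_0$ and $\varepsilon+1-\beta_k\le c_1\alpha$. Such a step also satisfies $\frac12|p_k|\le|p_{k+1}|\le2|p_k|$. If moreover $1-\beta_k\le\alpha\varepsilon$, then
$$
|p_{k+1}-p_k-\varepsilon f(p_k)|\le C'\alpha\varepsilon|p_k|.\tag{14}
$$
Choose $\alpha$ small, then $\varepsilon$ small, and set $\beta_\circ=1-\alpha\varepsilon$. By Grönwall's inequality, orbits satisfying (14) inherit the trapping property over $\lfloor T/\varepsilon\rfloor$ steps.

Start at rest with $p_0=(u,0)$, $u\ne0$, and $q_0=0$. There is $k_0$, independent of small $\varepsilon$, after which $\varepsilon+1-\beta_k\le c_1\alpha$. At $\varepsilon=0$, our initial state is fixed for every $\beta_k$. After $k_0$ steps it has therefore moved by $O(\varepsilon|u|)$, and it lies in the cone with $p\ne0$.

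There is also a finite $k_1\ge k_0$ after which $\beta_k\ge\beta_\circ$. Take $|u|$ so small that $|p_k|\le r_1$ up to step $k_1$. Both indices, and hence $u$, can be chosen uniformly over the allowed schedules. The orbit then stays in $|p|\le r_0$ forever, and $p_k\neq0$ for all $k\ge k_0$. It is bounded, and no column is thresholded when $\lambda$ is small.

Suppose that the iterates converged. Then $p_k\to p_\infty$, and (14) gives $c_0|p_\infty|\le C'\alpha|p_\infty|$. Thus $p_\infty=0$. Since zero is a source, there is a positive definite quadratic form $\mathcal Q$ with $\langle\nabla\mathcal Q(p),f(p)\rangle\ge|p|^2$ near zero. By (14) and the smallness of $\alpha$ and $\varepsilon$, the positive sequence $\mathcal Q(p_k)$ is eventually increasing. This contradicts $p_k\to0$. ∎
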